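# Projects With Sequential Iteration: A Short Proof of NP-Hardness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a new product development project, finishing one activity may force the team to repeat an earlier one. The numerical Design Structure Matrix (DSM) records the probabilities of such iterations, and the DSM problem asks for the activity sequence with the least expected completion time. Banerjee, Carrillo and Paul (2007) proved that this problem is NP-hard, using an intermediate model, a node-splitting construction and an interchange argument. We give a direct reduction from the feedback arc set problem whose only estimate is the sum of a geometric series. It establishes strong NP-hardness even when all $n$ activities take unit time and every iteration probability is $0$ or $1/n^3$. The same proof covers their Simple DSM Model.

## 1. Introduction

The activities of a new product development project often depend on one another in cycles. Some activity must then begin before all its inputs are known, and it may have to be redone when they arrive. The amount of rework depends on the order in which the activities are first attempted. The DSM problem is to choose this order so that the expected duration of the project is as small as possible.

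Banerjee, Carrillo and Paul (2007) showed that the DSM problem is NP-hard. This paper gives a shorter proof of their theorem, based on one observation. If all activities take unit time and all dependencies have the same small probability, then expected rework is almost exactly proportional to the number of dependencies that point backward in the sequence. Minimizing that number is the feedback arc set problem. Its NP-completeness (Karp, 1972) is the only outside result we use.

Section 2 reviews earlier work and identifies the ideas we take from it. Section 3 describes the model, proves the theorem and applies the proof to a simplified model of iteration. Section 4 concludes.

## 2. Overview of the DSM Problem and Existing Literature

The DSM originates with Steward (1981), who used a matrix to mark the dependencies among design tasks. Smith and Eppinger (1997) added task times and iteration probabilities, and evaluated a given sequence by means of a reward Markov chain. Theirs is the model studied here.

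The closest work is Theorem 1 of Banerjee et al. (2007), which is the only earlier hardness proof for this model that we know. Those authors first reduce feedback arc set to a modified model that allows at most one iteration per stage. To reach the full model, they split every node into an "in" node with a long task time and an "out" node with zero task time, joined by an arc of small probability. One lemma estimates the stage times of the enlarged instance from a system of linear equations. A second uses a series of interchanges to deal with sequences that mix the two kinds of nodes. A third recovers an optimal sequence for the original graph.

We take two ideas from their proof: first iterations count feedback arcs, and a small probability can make the later iterations negligible. The simplification is to put the small probability on the arcs of the given graph itself. The activities are then just the nodes, and a single estimate holds for every sequence. The intermediate model, the node splitting, the linear system and the interchange argument are no longer needed.

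Counting only the first rounds of rework is also a familiar way to obtain approximate DSM objectives; see Wen et al. (2021). Han et al. (2026) use a unit-cost reduction from feedback arc set for a different stochastic sequencing problem, in which a failed attempt repeats only the current task.

## 3. Analysis of the DSM Problem

### 3.1 The DSM Problem Description

An instance consists of $n$ activities with mean completion times $t_i\ge 0$, together with iteration probabilities $p_{ij}$. Here $p_{ij}$ is the probability that completing activity $j$ causes activity $i$ to be repeated. The data are rational, with $p_{jj}=0$ and $\sum_i p_{ij}\le 1$ for every $j$.

A sequence $\sigma$ of the activities divides the project into $n$ consecutive stages, one for each activity. The *stage of activity $j$* starts with the first execution of $j$. The activities available in this stage are $j$ and those that precede it in $\sigma$. Whenever an activity $k$ is completed, each available activity $i$ is the next to be executed with probability $p_{ik}$. These outcomes are mutually exclusive, and with the remaining probability the stage ends. Every execution in a stage other than the first is an *iteration*.

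The probabilities are required to be such that each stage ends with probability one. This holds, for example, if every column sum $\sum_i p_{ij}$ is less than one.

Let $C(\sigma)$ be the expected total duration of the $n$ stages. The DSM problem is to find a sequence that minimizes $C(\sigma)$. Its decision version asks whether some sequence has $C(\sigma)\le L$, for a given rational number $L$. Our hard instances have deterministic activity times, so the result also holds when random activity times are allowed.

### 3.2 Complexity of the DSM Problem

**Theorem 1:** The DSM problem is NP-hard. It is strongly NP-hard even when each of the $n$ activities takes unit time and each $p_{ij}$ is $0$ or $1/n^3$.

**Proof:** We reduce from the feedback arc set problem, which is NP-complete (Karp, 1972). Its input is an integer $K$ and a directed graph $G$ on the nodes $1,\dots,n$, without loops or repeated arcs. The question is whether $G$ can be made acyclic by deleting at most $K$ arcs. We may assume that $n\ge 2$ and $0\le K\le n^2-n$, since the other cases are trivial.

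Call an arc $j\to i$ *backward* in a sequence $\sigma$ if $i$ precedes $j$, and let $b(\sigma)$ be the number of backward arcs. The answer is yes exactly when $b(\sigma)\le K$ for some $\sigma$. Indeed, deleting the backward arcs destroys every cycle. Conversely, if a deletion leaves an acyclic graph, then only deleted arcs can be backward in a topological order of that graph.

Take the nodes of $G$ as activities, and set

$$
t_i=1,\qquad 
p_{ij}=\begin{cases}1/n^3 & \text{if } j\to i \text{ is an arc of } G,\\ 0&\text{otherwise,}\end{cases}
\qquad L=n+\frac{K}{n^3-n}.
$$

Every column sum is less than $1/n^2$, so this is a valid DSM instance.

Fix any sequence $\sigma$. Let $b_j$ be the number of backward arcs leaving $j$, and let $N_j$ be the number of iterations in the stage of $j$. A first iteration occurs with probability exactly $b_j/n^3$. Whatever has happened so far, each iteration is followed by another with probability at most $1/n^2$. Since $E[N_j]=\sum_{m\ge1}\Pr(N_j\ge m)$, we obtain

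$$
\frac{b_j}{n^3}\;\le\; E[N_j]\;\le\;\frac{b_j}{n^3}\left(1+\frac1{n^2}+\frac1{n^4}+\cdots\right)=\frac{b_j}{n^3-n}.
$$

Every execution takes unit time, so $C(\sigma)=n+\sum_j E[N_j]$. Summing over $j$ gives

$$
n+\frac{b(\sigma)}{n^3}\;\le\; C(\sigma)\;\le\; n+\frac{b(\sigma)}{n^3-n}. \tag{1}
$$

If $b(\sigma)\le K$, the upper bound gives $C(\sigma)\le L$. If $b(\sigma)\ge K+1$, the lower bound gives

$$
C(\sigma)-L\;\ge\;\frac{K+1}{n^3}-\frac{K}{n^3-n}\;=\;\frac{n^2-1-K}{n^3(n^2-1)}\;>\;0.
$$

Thus $C(\sigma)\le L$ if and only if $b(\sigma)\le K$. In particular, the feedback arc set instance has answer yes exactly when an optimal DSM sequence has at most $K$ backward arcs. The construction takes polynomial time, and its numerators and denominators are all at most $n^4$, so the hardness holds in the strong sense. Q.E.D.

### 3.3 A Simplified Model of Iteration

Banerjee et al. (2007) also derive from their proof the NP-hardness of the *Simple DSM Model*. In that model, the first iteration in the stage of $j$ is chosen as before. If it falls on activity $k$, then only $j$ and $k$ remain available for the rest of the stage, and they iterate as a two-activity DSM. Our proof recovers this result as well.

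**Corollary 1:** Minimizing expected completion time in the Simple DSM Model is strongly NP-hard, even when each of the $n$ activities takes unit time and each $p_{ij}$ is $0$ or $1/n^3$.

**Proof:** Use the instance constructed for Theorem 1. A first iteration in the stage of $j$ still has probability $b_j/n^3$, and each iteration is still followed by another with probability at most $1/n^2$. These are the only properties of the iteration rule used in that proof, so (1) and the conclusion follow unchanged. Q.E.D.

## 4. Conclusions

The hardness of the DSM problem follows from one estimate, inequality (1). With unit activity times and a sufficiently small common iteration probability, removing one backward arc saves more time than all second and later iterations consume together. The difficulty is therefore present in the dependency graph alone, without any variation in activity times or in the positive probabilities.

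Both our reduction and that of Banerjee et al. (2007) use probabilities that tend to zero as the project grows. Our argument does not address instances whose positive probabilities are bounded below by a constant. Nor does it rule out approximating the expected completion time within a fixed factor greater than one. Both are natural questions for further study.
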